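# Robust equivariant kNN regression for strongly mixing functional data: almost complete rates under summable mixing, and the cost of a data-driven k

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guenani, Bouabsa and Attouch gave a uniform almost complete rate for robust k nearest neighbour (kNN) regression with unknown scale and strongly mixing data. Their theorem takes k deterministic and restricts the entropy, the small ball probabilities and the mixing rate. We study a variant of their estimator based on medians over time blocks. Suppose that the sample is stationary, the score is bounded, and the conditional law satisfies Hölder and identifiability conditions. Then this variant attains a rate of the same form, uniformly on a compact set, whenever the mixing coefficients are summable. No entropy or small ball condition is needed. Under a nonsummable bound on the coefficients, no estimator is guaranteed to converge almost completely. We then select k from the data, without knowing the smoothness, the small ball probabilities or the covariances. Given a bound $\alpha(l)\le l^{-a}$ with $a>1$, the selected estimator attains the best rate over k, up to an additional term $n^{1/(a+1)}(\log n)^{a/(a+1)}/k$. In the worst case, no estimator can reduce the order of this term.

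**Keywords:** Functional data, strong mixing, kNN estimation, robust equivariant estimation, almost complete convergence, adaptive estimation.

## 1. Introduction

Robust regression describes a response $W$ given a covariate $Z$ through a location that outliers cannot move far. To make this location independent of the unit of measurement, the residuals are divided by an estimated scale. This construction was studied in [3] for dependent vectors and in [4] for functional covariates.

The kNN method adapts the smoothing radius to the local concentration of the covariates. For independent functional data, uniform rates are given in [14] and data-driven choices of $k$ are treated in [13]. The strongly mixing case is studied in [17]. Guenani, Bouabsa and Attouch [11, Theorem 4.2] combine these lines of work and state, for the robust kNN score, the rate

$$O\big(\phi^{-1}(k/n)^{\beta}\big)+O_{a.co.}\Big(\sqrt{\eta_n^2\,\Psi(\log n/n)/n^2}\Big).\tag{1}$$

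Here $\phi$ is a regularly varying small ball function, $\Psi$ is Kolmogorov's entropy, and $\eta_n^2$ is a sum of covariances. Their hypothesis (A9) ties $\eta_n$ to the mixing rate through an exponent that must be large enough. Moreover, the best $k$ in (1) depends on the unknown $\beta$, $\phi$ and $\eta_n$.

Recent work keeps restrictions of this kind. The uniform almost complete rate of [19] assumes geometric mixing and logarithmic entropy. In [5], uniform consistency in probability is obtained under a condition on covering numbers, with errors independent of the covariates. Adaptive results such as [1] concern dependence weak enough to preserve the rates of independent data.

Medians over blocks go back to [20]. They were applied to β-mixing data in [16] and to kNN regression with independent data in [2]. The closest work is that of Lovas and Tukora [18], who treat α-mixing data, including a Nadaraya–Watson estimator. For a mean and a fixed tolerance they obtain a failure probability $O(n^{-a}\log^a n)$. Their bound over a class of functions takes as input a bound on the supremum within one block.

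This paper improves (1) in two ways and shows that both are sharp.

- **The mixing condition.** A rate of the form (1), with $\log n$ in place of the entropy, holds under $\sum_l\alpha(l)<\infty$ (Theorem 4.1, Corollary 4.3). No weaker bound on the coefficients suffices, for any estimator (Theorem 4.4(a)).
- **The choice of k.** A data-driven $k$ adapts to the bias and to the covariance term together, at the cost of one additional term (Theorem 4.2). This term is unavoidable in the worst case, including its logarithmic factor (Theorem 4.4(c)).

We modify the estimator of [11], and Theorem 4.4(b) shows that a modification is necessary. We use uniform weights and a bounded score. To control the estimated scale, we impose the Hölder condition on the conditional distribution function. The rule for $k$ needs an upper bound on the mixing coefficients.

Section 2 contains the definitions and hypotheses, and Section 3 the technical tools. The results are stated in Section 4. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

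## 2. Principal hypotheses and basic definitions

### 2.1 Small balls, bias and covariance term

Let $(\mathcal F,d)$ be a separable semi-metric space, with $d$ satisfying the triangle inequality, and let $\mathcal T\subset\mathcal F$ be compact. Let $X_i=(Z_i,W_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathcal F\times\mathbb R$, observed for $1\le i\le n$. Its mixing coefficients are

$$\alpha(l)=\sup\{|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|:\ A\in\sigma(X_i,i\le0),\ A'\in\sigma(X_i,i\ge l)\}.$$

We fix a version $F(\cdot|z)$ of the conditional distribution function of $W$, and write $\|\cdot\|$ for the supremum norm on $\mathbb R$. The notation $\xi_n=O_{a.co.}(v_n)$ means that $\sum_n\mathbb P(|\xi_n|>Cv_n)<\infty$ for some $C$.

Balls $B(z,r)$ are closed, and $\varphi_z(r)=\mathbb P(Z\in B(z,r))$. For $1\le k\le n/5$ put

$$r_k(z)=\min\{r:\varphi_z(r)\ge4k/n\},\qquad h_k=\sup_{z\in\mathcal T}r_k(z).$$

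For a bounded function $g$, the bias is measured by

$$b_k(g)=\sup\big\{|\mathbb E[g(W)|Z=z']-\mathbb E[g(W)|Z=z]|:\ z\in\mathcal T,\ d(z,z')\le2h_k\big\}.$$

We write $b_k=\sup_w b_k(\mathbb I_{(-\infty,w]})$. The covariance term is

$$s_k^2=k+\sup_f\sum_{i,i'=1}^n|\mathrm{cov}(f(X_i),f(X_{i'}))|,$$

where $f=\mathbb I\{Z\in B(z,r),\,W\le w\}$ with $z\in\mathcal T$, $r\le r_k(z)$ and $w\le+\infty$. Since $(1-|l|/n')_+$ increases with $n'$, each such $f$ and each interval $J$ of at most $n$ indices satisfy

$$\mathrm{Var}\sum_{i\in J}f(X_i)\le|J|\,s_k^2/n.\tag{2}$$

### 2.2 kNN conditional distribution function

Put $N=\lceil\log n\rceil$ and $m=\lfloor n/N\rfloor$. Let $I_1,\dots,I_N$ be consecutive blocks of $m$ indices, and let $\mathcal K_n$ be the set of multiples of $N$ in $[N,n/5]$. Define

$$n_u(z,r)=\sum_{i\in I_u}\mathbb I\{Z_i\in B(z,r)\},\qquad F_u(w;z,r)=\frac1{n_u(z,r)}\sum_{i\in I_u}\mathbb I\{Z_i\in B(z,r),\,W_i\le w\}.$$

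For $k\in\mathcal K_n$, the radius and the retained blocks are

$$T_k(z)=\min\big\{r:\ n_u(z,r)\ge k/N\text{ for at least }N/2\text{ blocks }u\big\},$$

$$\mathcal U_k(z)=\{u:\ n_u(z,T_k(z))\ge k/N\}.$$

Thus $T_k(z)$ is a median of the kNN radii of the blocks, and it is nondecreasing in $k$.

Choose $z_1,\dots,z_n\in\mathcal T$ by the farthest point rule [10]: $z_1$ is arbitrary, and each later point maximizes the distance to its predecessors. Let $\bar z$ be the first of these points that is nearest to $z$. Our estimator is

$$\check F_k(w|z)=\operatorname{med}\big\{F_u(w;\bar z,T_k(\bar z)):\ u\in\mathcal U_k(\bar z)\big\}.\tag{3}$$

The median of an even number of values is the midpoint of the two central ones. As a function of $w$, (3) is a distribution function.

### 2.3 The robust equivariant estimators

Let $\Gamma$ be a score function. For a distribution function $G$, let $M(G)$ be its median, $t(G)$ the median of $|w-M(G)|$ under $G$, and $\vartheta(G)$ a zero of

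$$x\mapsto\theta(G,x)=\int\Gamma\Big(\frac{w-x}{t(G)}\Big)\,dG(w).$$

We take midpoints when a median or a zero is not unique, and we put $\vartheta(G)=M(G)$ if $t(G)=0$.

The targets $M(z),t(z),\vartheta(z),\theta(z,x)$ are obtained with $G=F(\cdot|z)$. As in [4, 11], the estimators $\check M_k,\check t_k,\check\vartheta_k,\check\theta_k$ are obtained by substitution, here with $G=\check F_k(\cdot|z)$. The location and scale estimators are equivariant under increasing affine maps of the responses.

### 2.4 A data-driven number of neighbours

Fix an integer $q\le m$ and a constant $\lambda$. Cut $I_u$ into consecutive intervals $J_{u,v}$ of length $q$, the last one possibly shorter. Following the subseries idea of [7], put

$$V_u(w;z,r)^2=\sum_v\Big(\sum_{i\in J_{u,v}}\mathbb I\{Z_i\in B(z,r)\}\big(\mathbb I\{W_i\le w\}-F_u(w;z,r)\big)\Big)^2,$$

$$e_u(w;z,r)=\lambda\,\frac{V_u(w;z,r)+q}{n_u(z,r)}.$$

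Let $\mathcal U=\mathcal U_k(\bar z)$. For each $w$, take the $\lceil3|\mathcal U|/4\rceil$-th smallest of the numbers $e_u(w;\bar z,T_k(\bar z))$, $u\in\mathcal U$. Let $\hat e_k(z)$ be the supremum of this quantity over $w$.

In the manner of Goldenshluger and Lepski [9], let $\hat k=\hat k(z)$ be the smallest minimizer over $\mathcal K_n$ of $A_k(z)+\hat e_k(z)$, where

$$A_k(z)=\max_{k'\in\mathcal K_n,\ k'\le k}\big(\|\check F_{k'}(\cdot|z)-\check F_k(\cdot|z)\|-\hat e_{k'}(z)\big)_+.$$

This choice is invariant under increasing transformations of the responses, so equivariance is preserved.

### 2.5 Hypotheses

- **(H1)** $\alpha(l)\le C_0l^{-a}$ for all $l\ge1$, for some $a>0$ and $C_0>0$.
- **(H2)** For some $\beta>0$, $\|F(\cdot|z')-F(\cdot|z)\|\le Cd(z,z')^\beta$ whenever $z\in\mathcal T$ and $d(z,z')$ is below a fixed positive constant.
- **(H3a)** $\Gamma$ is bounded, nondecreasing and absolutely continuous, $\Gamma(-\infty)<0<\Gamma(+\infty)$, and $y\Gamma'(y)$ is bounded.
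- **(H3b)** There are $c_0,y_0>0$ such that, for all $z\in\mathcal T$ and $0<|y|\le y_0$, we have $t(z)\ge2y_0$ and the following three ratios are at least $c_0$:

$$\frac{F(M(z)+y|z)-\frac12}{y},\qquad\frac{\mathbb P(|W-M(z)|\le t(z)+y\,|\,Z=z)-\frac12}{y},\qquad\frac{-\theta(z,\vartheta(z)+y)}{y}.$$

- **(H4)** The integer $q$ satisfies $1\le q\le m$ and $m\,\alpha(q)\le q$.

**Comments on the hypotheses.** Summable coefficients satisfy (H1) with $a=1$. Hypotheses (H2) and (H3) serve only to pass from distribution functions to robust functionals, and Huber's score satisfies (H3a). No moment of $W$ is required.

Hypothesis (H4) always holds with $q=m$. If $\alpha(l)\le l^{-a}$, it holds with $q=\lceil m^{1/(a+1)}\rceil$. For any summable sequence it holds with $q=\lceil\sqrt m\rceil$ when $n$ is large.

The quantity $(n/k)s_k$ is the counterpart of $\eta_n$ for indicator functions. Hypothesis (A7) of [11] forces $\log n=O(\Psi(\log n/n))$. Thus $s_k\sqrt{\log n}/k$ corresponds to the second term of (1), with the smallest entropy allowed there. Under uniform regular variation of the small ball probabilities, $h_k$ has the order of $\phi^{-1}(k/n)$.

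## 3. Technical tools and their proofs

We use the covariance inequality $|\mathrm{cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$, valid when the σ-fields of $U$ and $U'$ have mixing coefficient at most $\alpha$ (see [22]).

Bradley [6] showed that strong mixing amounts to ρ-mixing outside small sets. The first lemma is a quantitative statement of this kind.

**Lemma 3.1.** Let $\mathcal A,\mathcal A'$ be σ-fields with mixing coefficient at most $\alpha>0$, and let $\rho>0$. There are $A\in\mathcal A$ and $A'\in\mathcal A'$, each of probability at least $1-8\alpha/\rho$, such that

$$\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')+\rho\sqrt{\mathbb P(E)\mathbb P(E')}$$

for all $E\in\mathcal A$ with $E\subset A$ and all $E'\in\mathcal A'$ with $E'\subset A'$.

**Proof.** Grothendieck's theorem [21, Section 2] says the following. For a bounded bilinear form $\Phi$ on real spaces $C(S)\times C(S')$, with $S,S'$ compact, there are probability measures $\mu,\mu'$ such that

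$$|\Phi(U,U')|\le2\|\Phi\|\,\|U\|_{L^2(\mu)}\|U'\|_{L^2(\mu')}.$$

The algebras $L^\infty(\mathcal A)$ and $L^\infty(\mathcal A')$ are spaces of this type, and the covariance has norm at most $4\alpha$ on them. Hence there are finitely additive probabilities $\mu,\mu'$ on $\mathcal A,\mathcal A'$, vanishing on null sets, with

$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le8\alpha\sqrt{\mu(E)\mu'(E')}.$$

Put $\delta=8\alpha/\rho$. Take a maximal disjoint family of events $E_i\in\mathcal A$ with $0<\mathbb P(E_i)<\delta\mu(E_i)$. This family is countable, and $\sum_i\mathbb P(E_i)\le\delta$. Let $A$ be the complement of its union. By maximality, $\mu(E)\le\mathbb P(E)/\delta$ for every $E\in\mathcal A$ contained in $A$. Define $A'$ in the same way and substitute these bounds. ∎

The next lemma controls polynomially many majority votes at once. Its doubling step follows the pattern of Hoffmann-Jørgensen's inequality [12].

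**Lemma 3.2.** Assume (H1). There are $p,c,C>0$ depending only on $a$, and $n_0$ depending only on $(a,C_0)$, with the following property. Let $n\ge n_0$. For $\iota\le n^{13}$ and $u\le N$, let $E_{\iota,u}\in\sigma(X_i,i\in I_u)$ have probability at most $p$. Then

$$\mathbb P\Big(\max_\iota\#\{u:E_{\iota,u}\text{ occurs}\}>N/10\Big)\le\delta_n:=C\alpha(\lfloor cn\rfloor)+n^{-2}.$$

**Proof.** Put

$$\epsilon=\tfrac14\min(a,1),\quad D=\lceil3/\epsilon\rceil,\quad R=80D,\quad\kappa=\frac1{40R},\quad L=\lceil30/\epsilon\rceil.$$

Choose $p>0$ so small that $2(2p)^{\kappa2^{-L-1}}\le e^{-1}$. All inequalities below are for large $n$. In particular, $\alpha(m)\le n^{-3\epsilon}$.

*Step 1: a polynomially small probability.* Consider any collection of pairwise nonadjacent blocks, renumbered in increasing order. For an interval $J$ of these blocks, let $S_{\iota,J}$ be the number of $u\in J$ for which $E_{\iota,u}$ occurs. Write $S_\iota$ for the count over the whole collection. We show that

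$$\mathbb P\big(\max_\iota S_\iota\ge\kappa N\big)\le n^{-\epsilon}.\tag{4}$$

Put $\rho=n^{-\epsilon}$. Apply Lemma 3.1 to every interval and every cut of it into a left and a right part. Let $G_J$ be the intersection of all the events so obtained from subintervals of $J$. It depends only on the blocks in $J$, and not on $\iota$. For the whole collection, the corresponding event $G$ satisfies

$$\mathbb P(G^c)\le16N^3n^{-2\epsilon}\le n^{-\epsilon}/2.$$

Fix $\iota$. For integers $y\ge1$, put $\Pi(y)=\max_J\mathbb P(G_J\cap\{S_{\iota,J}\ge y\})$. If $S_{\iota,J}\ge2y$, then some cut $J=J^-\cup J^+$ has a count of at least $y$ on each side. The event $G_J$ is contained in $G_{J^-}$, in $G_{J^+}$, and in the two events attached to this cut. Lemma 3.1 therefore gives

$$\Pi(2y)\le N\big(\Pi(y)^2+\rho\,\Pi(y)\big).\tag{5}$$

To start the recursion, let $H_u$ be the event that the conditional probability of $E_{\iota,u}$, given the earlier blocks of the collection, exceeds $2p$. Then

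$$p\,\mathbb P(H_u)\le\mathbb P(H_u\cap E_{\iota,u})-\mathbb P(H_u)\mathbb P(E_{\iota,u})\le\alpha(m).$$

The events $E_{\iota,u}\setminus H_u$ have conditional probabilities at most $2p$. With $y_1=\lceil\kappa2^{-L-1}N\rceil$, a union bound over sets of $y_1$ blocks gives

$$\Pi(y_1)\le2^N(2p)^{y_1}+N\alpha(m)/p\le n^{-1}+Nn^{-3\epsilon}/p\le\rho.$$

Iterating (5), we obtain $\Pi(2^Ly_1)\le(2N\rho)^L\le n^{-15}$. Since $2^Ly_1\le\kappa N$, summation over $\iota$ proves (4).

*Step 2: the probability $\delta_n$.* Group the $N$ blocks into $R$ consecutive segments of $\lfloor N/R\rfloor$ or $\lceil N/R\rceil$ blocks. Call a segment spoiled if, for some $\iota$, at least $2\kappa N$ of the events $E_{\iota,u}$ occur in it. This event depends only on the segment. By (4), applied to its odd and its even blocks, it has probability at most $2n^{-\epsilon}$.

If at least $2D$ segments are spoiled, then $D$ of them are pairwise nonadjacent, and so they are separated by at least $n/(4R)$ indices. This has probability at most

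$$2^R\big[(2n^{-\epsilon})^D+D\,\alpha(\lfloor n/(4R)\rfloor)\big]\le\delta_n.$$

Otherwise every total count is at most $2D\lceil N/R\rceil+2\kappa NR\le N/10$. ∎

The third lemma provides an error bar that does not involve the unknown variance.

**Lemma 3.3.** Assume (H4). Let $|f|\le1$ and $\mathbb Ef(X_1)=0$. For a fixed block $u$, put $Y_v=\sum_{i\in J_{u,v}}f(X_i)$ and $|Y|_2^2=\sum_vY_v^2$. Then, for $y\ge1$,

$$\mathbb P\Big(\Big|\sum_vY_v\Big|>24y^2(|Y|_2+q)\Big)\le4/y.$$

**Proof.** Restrict the sums to the indices $v$ of one parity. There are at most $2m/q$ of them.

Let $\xi_v$ be a centred function of the observations in $J_{u,v}$, with $|\xi_v|\le H$. By the covariance inequality, its conditional expectation given the earlier intervals of the same parity has $L^1$ norm at most $4H\alpha(q)$. Subtracting these conditional expectations leaves martingale differences. Hence, by (H4),

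$$\mathbb E\Big|\sum\xi_v\Big|\le\Big(\sum\mathbb E\xi_v^2\Big)^{1/2}+8H.$$

Put $\tau^2=\sum\mathbb EY_v^2$. Apply this bound to $Y_v$ with $H=q$, and to $Y_v^2-\mathbb EY_v^2$ with $H=q^2$. By Markov's inequality, with probability at least $1-2/y$,

$$\Big|\sum Y_v\Big|\le y(\tau+8q),\qquad\tau^2\le|Y|_2^2+y(q\tau+8q^2).$$

The second inequality gives $\tau\le|Y|_2+4yq$. The first then gives $|\sum Y_v|\le12y^2(|Y|_2+q)$. Adding the two parities completes the proof. ∎

The last lemma is a standard stability property of robust functionals.

**Lemma 3.4.** Assume (H3). There are $e_0,C>0$ such that, if $z\in\mathcal T$ and $\|G-F(\cdot|z)\|\le e$ with $0<e\le e_0$, then

$$|M(G)-M(z)|+|t(G)-t(z)|+|\vartheta(G)-\vartheta(z)|+\|\theta(G,\cdot)-\theta(z,\cdot)\|\le Ce.$$

**Proof.** By (H3b), $G(M(z)-2e/c_0)<1/2<G(M(z)+2e/c_0)$. Thus $|M(G)-M(z)|\le2e/c_0$.

The two laws give any interval probabilities that differ by at most $2e$. Using the second ratio in (H3b) at $y=\pm3e/c_0$, we get $|t(G)-t(z)|\le5e/c_0$.

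Both scales are then at least $y_0$. By (H3a), $t\mapsto\Gamma((w-x)/t)$ is Lipschitz on $[y_0,\infty)$, uniformly in $w$ and $x$. Since $\Gamma$ is bounded and monotone,

$$\|\theta(G,\cdot)-\theta(z,\cdot)\|\le2\|\Gamma\|e+C|t(G)-t(z)|\le C'e.$$

By the third ratio, the continuous nonincreasing function $\theta(G,\cdot)$ is positive at $\vartheta(z)-2C'e/c_0$ and negative at $\vartheta(z)+2C'e/c_0$. All its zeros lie between these two points. ∎

## 4. Main results

In the first two theorems, $\delta_n=C\alpha(\lfloor cn\rfloor)+n^{-2}$ is as in Lemma 3.2. The constants $C$, $c$ and $\lambda_0$ depend only on $a$, and $n_0$ depends only on $(a,C_0)$. In particular, they do not depend on the space $\mathcal F$ or on the set $\mathcal T$.

**Theorem 4.1.** Assume (H1) and let $n\ge n_0$. With probability at least $1-\delta_n$, for all $k\in\mathcal K_n$ and all monotone $g:\mathbb R\to[0,1]$,

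$$\sup_{z\in\mathcal T}\Big|\int g\,d\check F_k(\cdot|z)-\mathbb E[g(W)|Z=z]\Big|\le2b_k(g)+C\,\frac{s_k\sqrt{\log n}}{k}.$$

After rescaling, this covers the scores $g=\Gamma((\cdot-x)/t)$ for all $x$ and all $t>0$ at once. The bias then involves only the regularity of the expected score, as in [11].

**Theorem 4.2.** Assume (H1) and (H4), and let $n\ge n_0$ and $\lambda\ge\lambda_0$. With probability at least $1-\delta_n$,

$$\sup_{z\in\mathcal T}\|\check F_{\hat k}(\cdot|z)-F(\cdot|z)\|\le C\lambda\min_{k\in\mathcal K_n}\Big\{b_k+\frac{s_k\sqrt{\log n}}{k}+\frac{q\log n}{k}\Big\}.$$

**Corollary 4.3.** Assume $\sum_l\alpha(l)<\infty$, (H2) and (H3).

(i) Let $k=k_n\in\mathcal K_n$ and $v_n=h_k^\beta+s_k\sqrt{\log n}/k$. If $v_n\to0$, then

$$\sup_{z\in\mathcal T}\Big(|\check\vartheta_k(z)-\vartheta(z)|+|\check t_k(z)-t(z)|+\|\check\theta_k(z,\cdot)-\theta(z,\cdot)\|\Big)=O_{a.co.}(v_n).$$

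(ii) Assume (H4) for large $n$, and let $\lambda$ be at least an absolute constant. Then the same conclusion holds with $\hat k$ in place of $k$ and

$$v_n=\min_{k\in\mathcal K_n}\Big\{h_k^\beta+\frac{s_k\sqrt{\log n}+q\log n}{k}\Big\},$$

provided that $v_n\to0$.

To read part (ii), suppose that $\alpha(l)\le l^{-a}$ with $a>1$, take $q=\lceil m^{1/(a+1)}\rceil$, and put

$$\gamma_n=(\log n/n)^{a/(a+1)}.$$

The additional term is then of order $n\gamma_n/k$. If $h_k=O((k/n)^{1/\nu})$ and $s_k^2=O(k)$, the adaptive rate is

$$(\log n/n)^{\beta/(2\beta+\nu)}+\gamma_n^{\beta/(\beta+\nu)}.\tag{6}$$

This has the order of the usual uniform rate for independent data exactly when $a\ge1+\nu/\beta$.

For the lower bounds, let $\Gamma$ satisfy (H3a) and be odd, Lipschitz and positive on $(0,\infty)$. Let $\mathcal F=\mathcal T=[0,1]^\nu$ with the maximum metric, and let $z_0$ be its centre. All the models below are stationary and satisfy (H2) and (H3b) with constants independent of $n$.

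**Theorem 4.4.**

(a) *Summability is necessary.* Let $\bar\alpha$ be nonincreasing, with $\sum_l\bar\alpha(l)=\infty$. There are two processes with $\alpha(l)\le\bar\alpha(l)$, $b_k=0$ and $s_k^2=O(k\log n)$ such that every sequence of estimators $\tilde\vartheta_n$ satisfies, for at least one of them,

$$\sum_n\mathbb P\big(|\tilde\vartheta_n-\vartheta(z_0)|\ge1/2\big)=\infty.$$

(b) *Ordinary kNN estimators need more.* Let $a>1$. There is a process with $\alpha(l)=O(l^{-a})$, $b_k=0$ and $s_k^2=O(k)$ having the following property. Let $k_n\le n^{2/(a+1)}$, and let $\tilde\vartheta_n(z)$ be any estimator lying between the smallest and the largest response of the $k_n$ nearest neighbours of $z$ in the whole sample, ties included. Then

$$\sum_n\mathbb P\Big(\sup_{z\in\mathcal T}|\tilde\vartheta_n(z)-\vartheta(z)|\ge1/2\Big)=\infty.$$

(c) *The cost of adaptation.* Let $a\ge1$ and $0<\beta\le1$. For each large $n$ there are two models with $\alpha(l)\le l^{-a}$ and $h_k=O((k/n)^{1/\nu})$:

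- under $\mathbb P_0$, $b_k=0$ and $s_k^2=O(n)$;
- under $\mathbb P_1$, the data are independent, $b_k=O(h_k^\beta)$ and $s_k^2=O(k)$.

Every estimator $\tilde\vartheta$ satisfies, with $c>0$ independent of $n$,

$$\max_{j=0,1}\ \mathbb P_j\Big(|\tilde\vartheta-\vartheta(z_0)|\ge c\,\gamma_n^{\beta/(\beta+\nu)}\Big)\ge\frac1{2\sqrt n}.$$

In part (c), the best $k$ in Theorem 4.1 gives an error $O(\sqrt{\log n/n})$ under $\mathbb P_0$ and $O((\log n/n)^{\beta/(2\beta+\nu)})$ under $\mathbb P_1$, with failure probability $O(1/n)$. If $a<1+\nu/\beta$, both errors are $o(\gamma_n^{\beta/(\beta+\nu)})$. Hence no single estimator can match the best $k$ in both models.

They remain $o(\gamma_n^{\beta/(\beta+\nu)})$ if a term $o(n\gamma_n)/k$ is added before minimizing over $k$. Therefore no estimator satisfies the bound of Theorem 4.2 with an additional term of smaller order. Our rule attains $O(\sqrt{\log n/n})$ under $\mathbb P_0$ and (6) under $\mathbb P_1$.

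## 5. Proofs

Let $p$ be the constant of Lemma 3.2. For Theorem 4.1 we may take $q=m$ and $\lambda=\lambda_0$, so we assume (H4) and $\lambda\ge\lambda_0$ throughout. Put $\sigma_k=s_k/\sqrt N$ and

$$\bar F(w;z,r)=\mathbb P(W\le w\mid Z\in B(z,r)).$$

### 5.1 From one block to all balls

**Lemma 5.1.** There are $C_1$ and $\lambda_0\ge1$, depending only on $p$, with the following property. Fix $u$, $k$, $z\in\mathcal T$, $w$, and $r\le r_k(z)$ with $\varphi_z(r)>0$. With probability at least $1-p/2$, either $n_u=0$ or

$$|F_u-\bar F|\le\frac{C_1\sigma_k}{n_u},\qquad|F_u-\bar F|\le e_u,\qquad V_u\,\mathbb I\{n_u\ge q\}\le2C_1\sigma_k.\tag{7}$$

**Proof.** Use the notation of Lemma 3.3 with $f=\mathbb I\{Z\in B(z,r)\}(\mathbb I\{W\le w\}-\bar F)$. Then

$$S:=\sum_vY_v=n_u(F_u-\bar F).$$

By (2), both $\mathbb ES^2$ and $\mathbb E|Y|_2^2$ are at most $4\sigma_k^2$. Markov's inequality and Lemma 3.3 give constants $C_1$ and $x\ge1$ such that, with probability at least $1-p/2$,

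$$|S|\le C_1\sigma_k,\qquad|Y|_2\le C_1\sigma_k,\qquad|S|\le x(|Y|_2+q).$$

This gives the first bound in (7).

The numbers of points of $B(z,r)$ in the intervals $J_{u,v}$ are at most $q$ and add up to $n_u$. The triangle inequality therefore yields

$$\big|V_u-|Y|_2\big|\le|F_u-\bar F|\sqrt{qn_u}=|S|\sqrt{q/n_u}.$$

The third bound follows.

For the second bound, take $\lambda_0=4x^2$. If $n_u<4x^2q$, then $e_u\ge1$ and the bound is trivial. Otherwise $|S|\le x(V_u+q)+|S|/2$, so $|S|\le2x(V_u+q)\le n_ue_u$. ∎

Call $k\in\mathcal K_n$ *admissible* if $Ns_k^2/k^2\le p$.

**Lemma 5.2.** For $n\ge n_0$, the following holds with probability at least $1-\delta_n$, for every $z\in\{z_1,\dots,z_n\}$ and every admissible $k$.

(i) For all $k'\le k$ in $\mathcal K_n$, we have $T_{k'}(z)\le r_k(z)$ and $\varphi_z(T_{k'}(z))\ge n^{-2}$.

(ii) Let $w\in\mathbb R$, and let $r\le r_k(z)$ satisfy $\varphi_z(r)\ge n^{-2}$. There is a number $\bar F'$ within $3n^{-3}$ of $\bar F(w;z,r)$ such that all but at most $N/10$ blocks have $n_u=0$ or satisfy (7) with $\bar F'$ in place of $\bar F$.

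**Proof.** We apply Lemma 3.2 once, to three kinds of events.

The first kind is $\{n_u(z,r_k(z))<k/N\}$. The mean of this count is at least $4km/n\ge2k/N$, and its variance is at most $\sigma_k^2$. By Chebyshev's inequality, the event has probability at most $Ns_k^2/k^2\le p$.

The second kind is the event that block $u$ has a covariate in some ball $B(z,r)$ with $\varphi_z(r)<n^{-2}$. These balls are nested, so the event has probability at most $1/n$.

For the third kind, group the radii allowed in (ii) according to $\lfloor n^5\varphi_z(r)\rfloor$, and the thresholds $w$ according to $\lfloor n^5\mathbb P(W\le w)\rfloor$. Within one group, the union of the balls minus their intersection has probability at most $n^{-5}$. The same is true of the half-lines $(-\infty,w]$.

Choose a representative $(r',w')$ in each pair of groups. Consider the event that block $u$ has an observation in one of the two set differences, or that the conclusion of Lemma 5.1 fails at $(r',w')$. It has probability at most $2n^{-4}+p/2\le p$. Outside it, $n_u$, $F_u$ and $V_u$ are constant over the pair of groups. Moreover, throughout this pair,

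$$|\bar F(w;z,r)-\bar F(w';z,r')|\le3n^{-5}/n^{-2}=3n^{-3}.$$

In total there are at most $n+n^2\big(1+(n^5+1)^2\big)\le n^{13}$ families of events. By Lemma 3.2, with probability at least $1-\delta_n$, each family occurs in at most $N/10$ blocks.

The third kind then gives (ii). The first kind gives $T_{k'}(z)\le T_k(z)\le r_k(z)$. At least half of the blocks have a covariate in $B(z,T_{k'}(z))$, so the second kind gives the rest of (i). ∎

We also need a deterministic fact:

$$d(z,\bar z)\le2h_k\qquad\text{for all }z\in\mathcal T,\ k\in\mathcal K_n.\tag{8}$$

If (8) failed, the farthest point rule would make $z_1,\dots,z_n$ pairwise more than $2h_k$ apart. The $n$ balls $B(z_i,h_k)$ would then be disjoint, each with probability at least $4k/n>1/n$. This is impossible.

### 5.2 Proof of Theorem 4.1

If $k$ is not admissible, the bound exceeds $1$ for a suitable $C$. So let $k$ be admissible, and work on the event of Lemma 5.2.

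Put $r=T_k(\bar z)$ and fix $w$. The set $\mathcal U_k(\bar z)$ has at least $N/2$ elements, each with $n_u\ge k/N$. At most one fifth of them are exceptional in Lemma 5.2(ii). Taking the median in the first bound of (7), and then the supremum over $w$, we obtain

$$\|\check F_k(\cdot|z)-\bar F(\cdot;\bar z,r)\|\le\frac{C_1\sigma_kN}{k}+3n^{-3}\le C\,\frac{s_k\sqrt{\log n}}{k}.$$

The level sets of a monotone $g$ are half-lines. Hence the same bound holds for the difference between the integrals of $g$.

The integral of $g$ against $\bar F(\cdot;\bar z,r)$ is an average of $\mathbb E[g(W)|Z=z']$ over $z'\in B(\bar z,h_k)$. It is therefore within $b_k(g)$ of $\mathbb E[g(W)|Z=\bar z]$. By (8), the latter is within $b_k(g)$ of $\mathbb E[g(W)|Z=z]$. ∎

### 5.3 Proof of Theorem 4.2

Let $k$ attain the minimum. If $k$ is not admissible, or if $k/N<q$, the bound is trivial. Otherwise, work on the event of Lemma 5.2 and fix $z$. We omit $z$ from the notation, and put $F=F(\cdot|\bar z)$ and $b=b_k+3n^{-3}$.

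*The error bars are valid.* Let $k'\le k$ and fix $w$. By Lemma 5.2(i), part (ii) applies at the radius $T_{k'}(\bar z)$. At least three quarters of the blocks in $\mathcal U_{k'}(\bar z)$ have $e_u\le\hat e_{k'}$, and at most one fifth are exceptional. So more than half of them satisfy $|F_u-\bar F'|\le\hat e_{k'}$. It follows that

$$\|\check F_{k'}-F\|\le\hat e_{k'}+b\qquad(k'\le k).\tag{9}$$

*The error bar at $k$ is small.* The blocks in $\mathcal U_k(\bar z)$ have $n_u\ge k/N\ge q$. For each $w$, at least four fifths of them satisfy the third bound in (7). Hence

$$\hat e_k\le\lambda(2C_1\sigma_k+q)\frac Nk\le C\lambda\,\frac{s_k\sqrt{\log n}+q\log n}{k}.\tag{10}$$

*Selection.* By (9), $A_k\le2b+\hat e_k$. The definition of $\hat k$ then gives

$$A_{\hat k}+\hat e_{\hat k}\le2b+2\hat e_k.$$

If $\hat k\le k$, then (9) gives $\|\check F_{\hat k}-F\|\le3b+2\hat e_k$. If $\hat k>k$, then

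$$\|\check F_{\hat k}-F\|\le\|\check F_{\hat k}-\check F_k\|+\|\check F_k-F\|\le(A_{\hat k}+\hat e_k)+(\hat e_k+b)\le3b+4\hat e_k.$$

By (8), replacing $F(\cdot|\bar z)$ by $F(\cdot|z)$ costs at most $b_k$. Together with (10), this proves the theorem. ∎

### 5.4 Proof of Corollary 4.3

Since $\alpha$ is nonincreasing, $l\alpha(l)\le\sum_{l'}\alpha(l')$, so (H1) holds with $a=1$. Summability also gives $\sum_n\delta_n<\infty$. By (H2), $b_k\le Ch_k^\beta$ when $h_k$ is small.

Apply Theorem 4.1 to the indicators of half-lines for part (i), and Theorem 4.2 for part (ii). In both cases Lemma 3.4 finishes the proof. ∎

## 6. Application to data with repeated observations

We prove Theorem 4.4 with processes in which an observation is occasionally repeated for a long time.

Let $(\ell_v,X'_v)$, $v\in\mathbb Z$, be independent and identically distributed, where $\ell_v\ge1$ is an integer with finite mean. Say that $v$ *covers* $i$ if $v\le i<v+\ell_v$. Let $v(i)$ be the smallest index covering $i$, which exists almost surely, and put $X_i=X'_{v(i)}$. This sequence is stationary. Define

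$$\Theta(l)=\sum_{y>l}\mathbb P(\ell_0\ge y)=\mathbb E(\ell_0-l)_+.$$

The probability that some $v\le0$ covers $l$ is at most $\Theta(l)$. Outside this event, $(X_i)_{i\ge l}$ coincides with the sequence built from the indices $v\ge1$ alone, which is independent of $(X_i)_{i\le0}$. Therefore

$$\alpha(l)\le2\Theta(l).\tag{11}$$

If $X'_v$ is independent of $\ell_v$, then $X_i$ has the law of $X'_0$, and

$$\mathrm{cov}(f(X_0),f(X_l))=\mathbb P(v(0)=v(l))\,\mathrm{Var}f(X_0)\le\Theta(l)\,\mathrm{Var}f(X_0).\tag{12}$$

Let $P_*$ be the uniform law on $[0,1]^\nu\times[-1,1]$. Under it, $M(z)=\vartheta(z)=0$ and $t(z)=1/2$.

Hypothesis (H3b) holds uniformly over conditional laws that are close enough to this one and have densities between $1/3$ and $2/3$ on $[-1,1]$. Indeed, the first two ratios are bounded below by the density bound. For the third, if $|x|\le1/2$, then

$$-\partial_x\theta(z,x)\ge\frac13\Big[\Gamma\Big(\frac{1-x}{t(z)}\Big)+\Gamma\Big(\frac{1+x}{t(z)}\Big)\Big]\ge c.$$

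### 6.1 Proof of Theorem 4.4(a)

Replace $\bar\alpha(l)$ by $\min(\bar\alpha(l),1/l)$. By Cauchy's condensation test, the series still diverges. Put

$$\mathbb P(\ell_0=2^i)=2^{-i-1}\big(\bar\alpha(2^i)-\bar\alpha(2^{i+1})\big),\qquad i\ge1,$$

and give the remaining mass to $\ell_0=1$. Telescoping gives

$$\bar\alpha(4l)/4\le\Theta(l)\le\bar\alpha(l)/2.$$

In the first model, $X'_v$ has law $P_*$ and is independent of $\ell_v$. In the second, every response is increased by $1$. The targets are $0$ and $1$. The claims on $\alpha$ and $s_k$ follow from (11) and (12), and $b_k=0$.

If $v(0)$ covers $n$, then $X_1=\dots=X_n$. Summing over the possible values $v\le0$ of $v(0)$, this event has probability at least

$$\sum_{v\le0}\mathbb P(\ell_v>n-v)\,(1-\Theta(1))\ge\Theta(n)/2.$$

Given this event, the repeated response lies in $[0,1]$ with probability $1/2$ in either model. Given that it does, the sample has the same law in both models.

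No number is within distance less than $1/2$ of both targets. So the two error probabilities add up to at least $\Theta(n)/4\ge\bar\alpha(4n)/16$, which is not summable. ∎

### 6.2 Proof of Theorem 4.4(b)

Take $\mathbb P(\ell_0\ge y)=c_ay^{-a-1}$ for $y\ge2$, with $c_a>0$ so small that $\Theta(1)\le1/2$. Let $X'_v$ have law $P_*$, independently of $\ell_v$. Then $\Theta(l)=O(l^{-a})$, and (11) and (12) give the stated properties of the process.

Put $\ell=\lceil n^{2/(a+1)}\rceil$, which is at most $n/2$ for large $n$. Put $\omega=\mathbb P(\ell_0\ge\ell)$, which has order $n^{-2}$. For $1\le v\le n/2$, let $E_v$ be the event that $\ell_v\ge\ell$ and no smaller index covers $v$. Then $\mathbb P(E_v)\ge\omega/2$, and $\mathbb P(E_v\cap E_{v'})\le\omega^2$ for $v\ne v'$. Bonferroni's inequality gives $\mathbb P(\bigcup_vE_v)\ge c/n$.

On this union, let $v$ be the first index for which $E_v$ occurs, and write $X'_v=(Z',W')$. This pair appears at least $k_n$ times in the sample. Almost surely, no different pair has the covariate $Z'$. Hence $\tilde\vartheta_n(Z')=W'$.

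The response $W'$ is independent of the lengths, and $|W'|\ge1/2$ with probability $1/2$. The error probability is therefore at least $c/(2n)$ for large $n$. ∎

### 6.3 Proof of Theorem 4.4(c)

The argument uses two hypotheses, as in Lepski's lower bounds for adaptation [15]. The alternative is hidden by a rare event, as in lower bounds for mean estimation [8].

Put $\pi=\gamma_n/64$ and $\psi(z)=(h-d(z,z_0))_+^\beta$, where $h$ is determined by $\frac12\int\psi(z)\,dz=\pi$. Then $h^\beta$ has the order of $\gamma_n^{\beta/(\beta+\nu)}$, and $\psi$ is β-Hölder with constant $1$. Let $Q$ have density $\psi(z)\mathbb I\{w<0\}/\pi$ with respect to $P_*$, and put

$$P^\circ=\frac{P_*-\pi Q}{1-\pi}.$$

For large $n$, both $Q$ and $P^\circ$ are probability measures.

*The model $\mathbb P_1$.* The observations are independent with law $P^\circ$. The covariate density is at least $1/2$. Given $Z=z$, the response has density

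$$\frac{1-\psi(z)}{2-\psi(z)}\ \text{ on }[-1,0),\qquad\frac1{2-\psi(z)}\ \text{ on }[0,1].$$

This gives the stated bounds on $h_k$, $b_k$ and $s_k$. These densities lie between $1/3$ and $2/3$, so $3/8\le t(z_0)\le2$. Since $\Gamma$ is odd,

$$\theta(z_0,0)=\frac{h^\beta}{2-h^\beta}\int_0^1\Gamma\Big(\frac w{t(z_0)}\Big)\,dw\ge ch^\beta.$$

The function $\theta(z_0,\cdot)$ is nonincreasing and Lipschitz, with a constant independent of $n$. Hence $\Delta:=\vartheta(z_0)\ge c'h^\beta$.

*The model $\mathbb P_0$.* Put $\ell=\lfloor(4\pi)^{-1/a}\rfloor$, so that $2\le\ell\le n$ for large $n$. Define $\omega$ by $(1-\omega)^\ell=1-\pi$. With probability $\omega$, let $\ell_v=\ell$ and draw $X'_v$ from $Q$. Otherwise, let $\ell_v=1$ and draw $X'_v$ from $P^\circ$.

A given time is covered by an index of length $\ell$ with probability $\pi$. The marginal law is therefore

$$\pi Q+(1-\pi)P^\circ=P_*.$$

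Thus $\vartheta\equiv0$, $b_k=0$ and $h_k=O((k/n)^{1/\nu})$.

We have $\ell\omega\le-\log(1-\pi)\le2\pi$. By (11), $\alpha(l)\le4\pi\le l^{-a}$ for $l<\ell$, and $\alpha(l)=0$ for $l\ge\ell$. Covariances of indicators are bounded by $\alpha(l)$, and $4\pi\ell\le1$ because $a\ge1$. Hence $s_k^2\le k+n(1+8\pi\ell)\le4n$.

*Comparison.* Under $\mathbb P_0$, the probability that no index of length $\ell$ covers any of $1,\dots,n$ is

$$(1-\pi)^{(n+\ell-1)/\ell}\ge e^{-4\pi n/\ell}\ge\exp\big(-32\,n\,\pi^{1+1/a}\big)\ge n^{-1/2}.$$

Given this event, the sample has exactly its law under $\mathbb P_1$. Consequently,

$$\mathbb P_0\big(|\tilde\vartheta|\ge\Delta/2\big)\ge n^{-1/2}\,\mathbb P_1\big(|\tilde\vartheta-\Delta|<\Delta/2\big).$$

So either the error under $\mathbb P_1$ is at least $\Delta/2$ with probability at least $1/2$, or the error under $\mathbb P_0$ is at least $\Delta/2$ with probability at least $1/(2\sqrt n)$. ∎

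## 7. Conclusions

For bounded scores, under Hölder and identifiability conditions, summability of the mixing coefficients is the exact condition for uniform almost complete rates in robust equivariant kNN regression, provided that medians are taken over time blocks.

The number of neighbours can be selected without knowing the bias or the covariances. The cost comes from rare long repetitions that the sample may never show. Under polynomial mixing, Theorems 4.2 and 4.4(c) determine its worst-case order.

The constants produced by Lemma 3.2, including $\lambda_0$ and $n_0$, are very large. We make no claim about performance in small samples, and a practical calibration of $\lambda$ remains to be found.

## References

[1] Asin, N. and Johannes, J. Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531 (2016).

[2] Ben-Hamou, A. and Guyader, A. Robust non-parametric regression via median-of-means. Preprint (2023).

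[3] Boente, G. and Fraiman, R. Robust nonparametric regression estimation for dependent observations. *Ann. Statist.* 17 (1989), 1242–1256.

[4] Boente, G. and Vahnovan, A. Strong convergence of robust equivariant nonparametric functional regression estimators. *Statist. Probab. Lett.* 100 (2015), 1–11.

[5] Bouka, S. Spatial functional k-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921 (2026).

[6] Bradley, R. C. On ρ-mixing except on small sets. *Pacific J. Math.* 146 (1990), 217–226.

[7] Carlstein, E. The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* 14 (1986), 1171–1179.

[8] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. Sub-Gaussian mean estimators. *Ann. Statist.* 44 (2016), 2695–2725.

[9] Goldenshluger, A. and Lepski, O. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39 (2011), 1608–1632.

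[10] Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38 (1985), 293–306.

[11] Guenani, S., Bouabsa, W. and Attouch, M. K. Robust equivariant nonparametric regression estimators for strongly mixing data using a k nearest neighbour approach. Published online 8 March 2023.

[12] Hoffmann-Jørgensen, J. Sums of independent Banach space valued random variables. *Studia Math.* 52 (1974), 159–186.

[13] Kara, L.-Z., Laksaci, A., Rachdi, M. and Vieu, P. Data-driven kNN estimation in nonparametric functional data analysis. *J. Multivariate Anal.* 153 (2017), 176–188.

[14] Kudraszow, N. L. and Vieu, P. Uniform consistency of kNN regressors for functional variables. *Statist. Probab. Lett.* 83 (2013), 1863–1870.

[15] Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990), 454–466.

[16] Lerasle, M. and Oliveira, R. I. Robust empirical mean estimators. arXiv:1112.3914 (2011).

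[17] Ling, N., Meng, S. and Vieu, P. Uniform consistency rate of kNN regression estimation for functional time series data. *J. Nonparametr. Stat.* 31 (2019), 451–468.

[18] Lovas, A. and Tukora, M. Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974 (2026).

[19] Matsuoka, D. H. and Torrent, H. da S. Strong consistency of the local linear estimator for a generalized regression function with dependent functional data. arXiv:2603.04690 (2026).

[20] Nemirovsky, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] Pisier, G. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49 (2012), 237–323.

[22] Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.
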